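\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Inexact Newton method with centerpoint steps for solving regular nonsmooth equations at a rate that depends only on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study constrained equations defined by a locally Lipschitz function on $\R^n$ whose Clarke generalized Jacobian at the solution consists of nonsingular matrices. No semismoothness, monotonicity, or contractivity is assumed. We give a deterministic method that converges locally on every such equation, with an asymptotic error factor of at most $\exp(-1/(n^2+n))$ per function evaluation, however badly the equation is conditioned. It rests on an $n$-dimensional form of bisection. If the generalized Jacobians lie in a convex set of nonsingular matrices with condition number $\kappa$, then $O(n^2\ln(\kappa/\eta))$ evaluations reduce the residual by the factor $\eta$. The set need only be known to belong to a finite family, whose size enters the bound logarithmically. Under semismoothness, the method converges superlinearly with feasible or infeasible inexact projections. Finally, we show that evaluations outside the constraint set cannot be avoided: on a class of well-conditioned regular equations, the error factor of every method with feasible iterates is exponentially close to one.
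\end{abstract}

\section{Introduction}\label{intro}
Complementarity problems, variational inequalities, and optimality systems are often solved by writing them in the following form: Find $x\in\R^n$ such that
\begin{equation}\label{eq:prob}
x\in C,\qquad f(x)=0,
\end{equation}
where $\Omega\subseteq\R^n$ is open, $f:\Omega\to\R^n$ is locally Lipschitz continuous, and $C\subset\Omega$ is closed and convex. The local theory of Newton's method for such equations \cite{MQ,QS} makes two assumptions at a solution $\bar x$. The first is \emph{regularity}: every element of the generalized Jacobian $\partial f(\bar x)$ is nonsingular. The second is \emph{semismoothness}. Under both, de Oliveira and Ferreira \cite{OF} proved fast local convergence of an inexact Newton step followed by a feasible inexact projection onto $C$. They asked for an analysis under weaker hypotheses. They also conjectured that infeasible inexact projections, such as those of \cite{BFHIY}, limit the convergence rate.

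Regularity alone makes the equation locally well posed, by Clarke's inverse function theorem \cite{Clarke76}. It does not make Newton's method converge, even for $n=1$, as Kummer showed \cite{Kummer}. Later Newton-type and bundle methods keep semismoothness or a similar approximation property; see, for example, \cite{CD,HKMP}. Without it, one can apply randomized Goldstein methods \cite{DDLPY} to $\|f\|$, at a cost polynomial in the condition number $\kappa$. For general Lipschitz functions, deterministic methods for Goldstein stationarity need exponentially many evaluations \cite{DY}, as do methods for equations without regularity \cite{HPV}. In one variable, however, bisection solves every regular equation at a rate that does not depend on $\kappa$ at all.

Our aim is to show that this remains true in every dimension, with a number of evaluations per digit that is polynomial in $n$. We prove the following results.
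\begin{enumerate}
\item Suppose that, on a large enough ball, $\partial f$ takes its values in an unknown member of a known finite family $\F$ of convex sets of nonsingular matrices. Then $O(n\ln|\F|+n^2\ln(\kappa/\eta))$ values of $f$ suffice to reduce the residual by the factor $\eta$ (Theorem~\ref{th:main}).
\item A single method, given no information about $\partial f(\bar x)$, converges locally to every regular solution with error factor at most $\exp(-1/(n^2+n))$ per evaluation (Theorem~\ref{th:local}). Under semismoothness it has the rates of \cite{OF}, whether or not its inexact projections are feasible (Theorem~\ref{th:ss}).
\item Under regularity alone, no method that evaluates $f$ only on $C$ can guarantee a factor better than $1-e^{-cn}$ for large $n$, where $c>0$ is an absolute constant. This holds even if $C$ is a half-space and $\kappa\le172$ (Theorem~\ref{th:lower}). In this setting, then, it is feasibility that limits the rate.
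\end{enumerate}

The closest earlier results concern fixed points. Chen, Li, and Yannakakis \cite{CLY} found a method with polynomially many evaluations for contractions of a cube in the maximum norm. Haslebacher, Lill, Schnider, and Weber \cite{HLSW} extended it to all $\ell_p$ norms by generalizing Rado's centerpoint theorem \cite{Rado}. From these papers we take the idea of using a topological theorem to find a point at which any answer discards a fixed fraction of the candidate solutions. Its ancestors are the center of gravity method, see \cite{NY}, and the halving algorithm of learning theory, see \cite{Littlestone}. Enclosing the Jacobians in a set of matrices is standard in interval analysis \cite{Neumaier}. What we add is that the convexity in Clarke's regularity condition can replace contractivity, and that the Borsuk--Ulam theorem lets one search for the solution and the enclosing set together. To our knowledge, no bound polynomial in $n$ and $\ln\kappa$ was previously available for regular equations. All our bounds count evaluations of $f$. The auxiliary computations are not polynomial in $n$.

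Section~\ref{sec:not} fixes the notation. Section~\ref{sec:method} presents the method and the two main theorems, and Section~\ref{sec:special} treats four special cases. The lower bound is proved in Section~\ref{sec:feas}, and Section~\ref{sec:concl} lists what remains open.

\section{Notations and definitions}\label{sec:not}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B_r(x)$ and $B_r[x]$ for the open and closed balls, and $[t]_+:=\max\{t,0\}$. The projection onto $C$ is $P_C$ and the normal cone is $N_C$.

\begin{definition}
The Clarke generalized Jacobian $\partial f(x)$ is the convex hull of all limits of $f'(x_k)$, where $x_k\to x$ and $f$ is differentiable at $x_k$. The function $f$ is regular at $\bar x$ if all elements of $\partial f(\bar x)$ are nonsingular.
\end{definition}

The mapping $\partial f$ is upper semicontinuous, with nonempty compact convex values \cite[Proposition~2.6.2]{Clarke90}.

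\begin{definition}
A nonempty compact convex set $\A\subset\R^{n\times n}$ is $(\Gamma,\lambda)$-regular if every $V\in\A$ is nonsingular, with $\|V\|\le\Gamma$ and $\|V^{-1}\|\le\lambda$. Its condition number is $\kappa:=\lambda\Gamma\ge1$. Given a zero $\bar x$ of $f$, we say that $\A$ encloses $f$ on a set $D$ if
$$
f(x)\in\A(x-\bar x):=\{V(x-\bar x):~V\in\A\},\qquad\forall~x\in D.
$$
\end{definition}

\begin{remark}
By the mean value theorem \cite[Proposition~2.6.5]{Clarke90}, $\A$ encloses $f$ on every convex set $D\subset\Omega$ that contains $\bar x$ and on which $\partial f(x)\subset\A$. If a $(\Gamma,\lambda)$-regular set encloses $f$ on $D$, then
\begin{equation}\label{eq:eb}
\lambda^{-1}\|x-\bar x\|\le\|f(x)\|\le\Gamma\|x-\bar x\|,\qquad\forall~x\in D.
\end{equation}
\end{remark}

\begin{lemma}\label{lem:encl}
If $f$ is regular at $\bar x$, then there exist $r>0$, positive integers $\Gamma$ and $\lambda$, and a $(\Gamma,\lambda)$-regular polytope $\A$ with rational vertices such that $B_r(\bar x)\subset\Omega$ and $\partial f(x)\subset\A$ for all $x\in B_r(\bar x)$.
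\end{lemma}
\begin{proof}
For some $\epsilon>0$, the open $2\epsilon$-neighborhood $\mathcal U$ of $\partial f(\bar x)$ is a convex set of nonsingular matrices. Cover the closed $\epsilon$-neighborhood by finitely many rational cubes contained in $\mathcal U$, and let $\A$ be their convex hull. Compactness gives $\Gamma$ and $\lambda$, and upper semicontinuity gives $r$.
\end{proof}

The bounds improve when groups of rows vary independently. Fix a partition of $\{1,\ldots,n\}$ into $s$ blocks, each with at most $p$ elements, and denote by $w_{[j]}$ the $j$-th block of $w\in\R^n$. We say that $\A$ \emph{splits} if $\A=\A_1\times\cdots\times\A_s$, where $\A_j$ consists of the $j$-th blocks of rows of the elements of $\A$. Every set splits with $s=1$ and $p=n$, which is the main case. Interval matrices split with $s=n$ and $p=1$. Put
$$
\sigma:=\frac{1}{\lambda\sqrt s},\qquad K:=\frac{\Gamma}{\sigma}=\kappa\sqrt s\ge1.
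$$
If a $(\Gamma,\lambda)$-regular set splits, then $\sum_j\dist(0,\A_jd)^2=\dist(0,\A d)^2\ge\|d\|^2/\lambda^2$. Hence,
\begin{equation}\label{eq:block}
\max_{1\le j\le s}\dist(0,\A_jd)\ge\sigma\|d\|,\qquad\forall~d\in\R^n.
\end{equation}

Besides the theorems of Brouwer and Carath\'eodory, we use the Borsuk--Ulam theorem \cite{Matousek}: for every continuous mapping $g$ from the unit sphere $S^n\subset\R^{n+1}$ to $\R^n$, there is a point $z$ with $g(z)=g(-z)$.

\section{Inexact Newton-CP method}\label{sec:method}
In this section, we first construct the centerpoint (CP) procedure and then combine it with the inexact Newton step. The procedure keeps a list of guesses for the solution and its enclosure, and deletes those that disagree with an observed value of $f$. Fix $c\in\R^n$ and $0<\delta\le R$.

\begin{definition}\label{def:comp}
A model is a pair $(y,\A)$, where $y\in B_R[c]$ and $\A$ is a $(\Gamma,\lambda)$-regular set that splits. It is compatible with $(x,w)\in\R^n\times\R^n$ if
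$$
\|x-y\|>\delta,\qquad\dist\big(w,\A(x-y)\big)<\frac{\sigma}{4}\|x-y\|.
$$
\end{definition}

The following lemma is the key step. A point $x$ that it provides is called a \emph{centerpoint} of $M$.

\begin{lemma}\label{lem:cp}
Let $M$ be a nonempty finite set of models.
\begin{itemize}
\item[(i)] There exists $x\in B_{6KR}[c]$ such that, for every $w\in\R^n$, at most $\frac{p}{p+1}|M|$ models in $M$ are compatible with $(x,w)$.
\item[(ii)] Let $C=C_1\times\cdots\times C_s$ be a nonempty compact convex set, with factors corresponding to the blocks. Then there exists $x\in C$ such that the same bound holds for every $w\in x-C$.
\end{itemize}
\end{lemma}
\begin{proof}
After a translation, $c=0$. We use homogeneous coordinates. For $z=(\xi,t)\in\R^{n+1}\setminus\{0\}$ and $a=(y,\A)\in M$, put $d_a(z):=\xi-ty$ and
$$
\tilde\alpha_{a,j}(z):=\Big[\dist(0,\A_jd_a(z))-\frac\sigma2\|d_a(z)\|\Big]_++\Big[\delta|t|-\|d_a(z)\|\Big]_+ .
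$$
If $d_a(z)\ne0$, then the first term is positive for some $j$, by \eqref{eq:block}. If $d_a(z)=0$, then $t\ne0$ and the second term is positive. Thus, the weights $\alpha_{a,j}:=\tilde\alpha_{a,j}/\sum_l\tilde\alpha_{a,l}$ are continuous and even in $z$, and $\sum_j\alpha_{a,j}=1$. For a vector $v$ with the dimension of the $j$-th block, let
$$
E_j(z,v):=\Big\{a\in M:~\|d_a(z)\|>\delta|t|,\quad\dist(v,\A_jd_a(z))<\frac\sigma2\|d_a(z)\|\Big\}.
$$
Call $v$ \emph{$j$-heavy at $z$} if
$$
\sum_{a\in E_j(z,v)}\alpha_{a,j}(z)>\frac{p}{p+1}\sum_{a\in M}\alpha_{a,j}(z).
$$
All these inequalities are strict and $M$ is finite, so heaviness persists under small changes of $(z,v)$. Moreover, $v$ is $j$-heavy at $z$ if and only if $-v$ is $j$-heavy at $-z$. If no block $w_{[j]}$ of a vector $w$ is $j$-heavy at $z$, then
\begin{equation}\label{eq:count}
\Big|\bigcap_{j}E_j(z,w_{[j]})\Big|\le\sum_j\sum_{a\in E_j(z,w_{[j]})}\alpha_{a,j}(z)\le\frac{p}{p+1}|M|.
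\end{equation}

Extend each heavy vector by zeros to a vector of $\R^n$, and let $H(z)$ be the convex hull of all vectors obtained in this way at $z$. Then $H(-z)=-H(z)$. We claim that
\begin{equation}\label{eq:nozero}
0\notin H(z).
\end{equation}
Otherwise, consider a block $j$ that has positive weight in a vanishing convex combination. By Carath\'eodory's theorem, $0$ is a convex combination of $j$-heavy vectors $v^0,\ldots,v^p$, not necessarily distinct. Each set $M\setminus E_j(z,v^l)$ carries less than the fraction $1/(p+1)$ of $\sum_a\alpha_{a,j}(z)$. Hence, some model $a=(y,\A)$ with $\alpha_{a,j}(z)>0$ lies in all the sets $E_j(z,v^l)$. The distance to the convex set $\A_jd_a(z)$ is a convex function, so
$$
\dist(0,\A_jd_a(z))<\frac\sigma2\|d_a(z)\|.
$$
As also $\|d_a(z)\|>\delta|t|$, we obtain $\alpha_{a,j}(z)=0$. This contradiction proves \eqref{eq:nozero}.

To prove (i), suppose that there is a heavy vector at every $z\in S^n$. Each one remains heavy on a neighborhood, so a partition of unity gives a continuous $g:S^n\to\R^n$ with $g(z)\in H(z)$. By the Borsuk--Ulam theorem, $g(z)=g(-z)$ for some $z$. Then $0=\frac12g(z)+\frac12(-g(-z))\in H(z)$, contrary to \eqref{eq:nozero}. Therefore, there is a point $z=(\xi,t)\in S^n$ at which no vector is heavy, and by symmetry we may take $t\ge0$.

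If $\|\xi\|\le6KRt$, set $x:=\xi/t$. Then $d_a(z)=t(x-y)$, so every model compatible with $(x,w)$ lies in $\bigcap_jE_j(z,tw_{[j]})$, and \eqref{eq:count} gives the assertion. Otherwise, set $t':=\|\xi\|/(6KR)>t$ and $x:=\xi/t'$, so that $\|x\|=6KR$. For $a=(y,\A)$, the vector $d:=d_a(z)/t'=x-(t/t')y$ satisfies
$$
\|d-(x-y)\|\le R,\qquad\|d\|\ge(6K-1)R\ge(4K+1)R>\delta.
$$
If $a$ is compatible with $(x,w)$, then
$$
\dist(w,\A d)<\frac\sigma4\|x-y\|+\Gamma R\le\frac\sigma4\big(\|d\|+R+4KR\big)\le\frac\sigma2\|d\|.
$$
Thus $a\in\bigcap_jE_j(z,t'w_{[j]})$, and \eqref{eq:count} again gives the assertion.

To prove (ii), suppose that for every $x\in C$ there are $j$ and $b\in C_j$ such that $x_{[j]}-b$ is $j$-heavy at $(x,1)$. The same pair $(j,b)$ works near $x$. Subtracting the zero extension of $x_{[j]}-b$ from $x$ gives a point of $C$. A partition of unity therefore gives a continuous $g:C\to\R^n$ with $g(x)\in H(x,1)$ and $x-g(x)\in C$. By Brouwer's theorem, $g$ has a zero, contrary to \eqref{eq:nozero}. Hence, for some $x\in C$, no block of any $w\in x-C$ is heavy at $(x,1)$, and \eqref{eq:count} completes the proof.
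\end{proof}

We can now state the procedure.

\medskip\hrule
\begin{algorithm}\label{alg:cp}
{\bf CP procedure}
\begin{description}
\item[Step 0.] Take a finite family $\F$ of $(\Gamma,\lambda)$-regular sets that split, $c\in\R^n$, and $0<\epsilon\le R$. Put $\delta:=\epsilon/(6K)$. Let $Y$ be a maximal subset of $B_R[c]$ with mutual distances at least $\delta$. Set $M_0:=Y\times\F$ and $k=0$.
\item[Step 1.] Choose a centerpoint $q_k$ of $M_k$ as in Lemma~\ref{lem:cp}(i), and evaluate $f(q_k)$.
\item[Step 2.] Let $M_{k+1}$ consist of the models in $M_k$ that are compatible with $(q_k,f(q_k))$. If $M_{k+1}=\varnothing$, {\bf stop} and return a point of least residual among $q_0,\ldots,q_k$.
\item[Step 3.] Increase $k$ by one and return to {\bf Step 1}.
\end{description}
\end{algorithm}
\hrule\medskip

\begin{remark}
The \emph{feasible variant} of the procedure uses Lemma~\ref{lem:cp}(ii) in Step~1. In both variants, finding $q_k$ requires no evaluation of $f$. If the sets involved are semialgebraic, then the centerpoints form a semialgebraic set, and one of them can be computed by real quantifier elimination.
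\end{remark}

Our first main theorem bounds the number of evaluations.

\begin{theorem}\label{th:main}
Let $f$ be defined on $D:=B_{6KR}[c]$. Then Algorithm~\ref{alg:cp} evaluates $f$ only on $D$ and stops after at most
\begin{equation}\label{eq:N}
1+(p+1)\left(\ln|\F|+n\ln\frac{18KR}{\epsilon}\right)
\end{equation}
evaluations. Suppose, in addition, that $f$ has a zero $\bar x\in B_R[c]$ and that some member of $\F$ encloses $f$ on $D$. Then $\|q_k-\bar x\|\le\epsilon$ for some $k$, and the returned point $x$ satisfies
$$
\|f(x)\|\le\Gamma\epsilon,\qquad\|x-\bar x\|\le\kappa\epsilon.
$$
The same conclusions hold for the feasible variant with $D:=C$, provided that $C$ is as in Lemma~\ref{lem:cp}(ii) and $x-f(x)\in C$ for all $x\in C$.
\end{theorem}
\begin{proof}
The open balls of radius $\delta/2$ centered at the points of $Y$ are disjoint. Comparing volumes gives
$$
|Y|\le(1+2R/\delta)^n\le(3R/\delta)^n=(18KR/\epsilon)^n.
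$$
By Lemma~\ref{lem:cp}, $|M_k|\le(p/(p+1))^k|M_0|\le e^{-k/(p+1)}|M_0|$. The point $q_k$ is evaluated only if $|M_k|\ge1$, which proves \eqref{eq:N}.

Let $\A\in\F$ enclose $f$ on $D$. By maximality, there is $y\in Y$ with $\|y-\bar x\|\le\delta$. If $\|q_k-\bar x\|>\epsilon$, then $\|q_k-y\|>5\epsilon/6>\delta$ and
$$
\dist\big(f(q_k),\A(q_k-y)\big)\le\Gamma\delta=\frac{\sigma\epsilon}{6}<\frac\sigma4\|q_k-y\|.
$$
So the model $(y,\A)$ is not deleted at such a step. Since every model is eventually deleted, $\|q_k-\bar x\|\le\epsilon$ for some $k$. The remaining estimates follow from \eqref{eq:eb}.
\end{proof}

\begin{remark}
Take $s=1$, $R=\lambda\|f(c)\|$, and $\epsilon=\eta\|f(c)\|/\Gamma$, with $0<\eta<1$. Then the residual is reduced by the factor $\eta$ with at most
\begin{equation}\label{eq:Nres}
1+(n+1)\ln|\F|+(n^2+n)\ln(18\kappa^2/\eta)
\end{equation}
evaluations. Some dependence on $n$ is necessary in a bound of this kind. Already for gradients of smooth strongly convex functions with $\kappa\ge n^2$, the number of evaluations per digit is at least of order $n/\ln n$; see \cite[Chapter~7]{NY}.
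\end{remark}

Next, we remove the need for prior information. Fix a list $(\A^i,\Gamma_i,\lambda_i)$, $i=1,2,\ldots$, of all triples in which $\Gamma_i$ and $\lambda_i$ are positive integers and $\A^i$ is a $(\Gamma_i,\lambda_i)$-regular polytope with rational vertices. The list depends only on $n$.

\medskip\hrule
\begin{algorithm}\label{alg:ncp}
{\bf Inexact Newton-CP method}
\begin{description}
\item[Step 0.] Take $x_0\in\Omega$, $\beta\ge0$, and $\{\eta_k\},\{\theta_k\}\subset[0,1)$. Set $k=0$ and $i=\ell=1$.
\item[Step 1.] {\bf Stop} if $f(x_k)=0$. Otherwise, put $\varphi_k:=\|f(x_k)\|$ and $D_k:=\Omega\cap B_{\sqrt{\varphi_k}}[x_k]$. Choose $V_k\in\partial f(x_k)$ and points $y_k$, $z_k$ with
\begin{align}
\|f(x_k)+V_k(y_k-x_k)\|&\le\eta_k\varphi_k,\label{eq:newton}\\
\|z_k-y_k\|&\le\beta\dist(y_k,C)+\theta_k\|y_k-x_k\|.\label{eq:proj}
\end{align}
If $z_k\in D_k$ and $\|f(z_k)\|\le\varphi_k/2$, set $x_{k+1}:=z_k$ and go to {\bf Step 3}.
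\item[Step 2.] Increase $\ell$ by one. Run Algorithm~\ref{alg:cp} with $s=1$, $\F=\{\A^i\}$, $c=x_k$, $R=\lambda_i\varphi_k$, and $\epsilon=\varphi_k/(\ell\,\Gamma_i)$, interrupting it if it selects a point outside $D_k$. If it returns $x$ with $\|f(x)\|\le\varphi_k/\ell$, set $x_{k+1}:=x$. Otherwise, the step fails: set $x_{k+1}:=x_k$ and increase $i$ by one.
\item[Step 3.] Increase $k$ by one and return to {\bf Step 1}.
\end{description}
\end{algorithm}
\hrule\medskip

\begin{remark}
Condition \eqref{eq:proj} includes the feasible inexact projections of \cite{OF}. Indeed, suppose that $z_k\in C$ and $\langle y_k-z_k,u-z_k\rangle\le\theta_k^2\|y_k-x_k\|^2$ for all $u\in C$. Taking $u=P_C(y_k)$ and adding $\langle y_k-u,z_k-u\rangle\le0$ gives $\|z_k-u\|\le\theta_k\|y_k-x_k\|$, so \eqref{eq:proj} holds with $\beta=1$. The condition also includes infeasible choices, such as the projection of $y_k$ onto a polyhedron that contains $C$. The iterates may lie outside $C$, but $P_C(x_k)$ is feasible and is at least as close to any solution as $x_k$.
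\end{remark}

Our second main theorem assumes only regularity. Let $N_k$ be the total number of evaluations of $f$ made up to the end of iteration $k$, that is, until $x_k$ is replaced by $x_{k+1}$.

\begin{theorem}\label{th:local}
Let $f:\Omega\to\R^n$ be locally Lipschitz continuous and regular at a solution $\bar x$ of \eqref{eq:prob}. Then there exists $\delta_0>0$ such that, for every $x_0\in B_{\delta_0}(\bar x)$, Algorithm~\ref{alg:ncp} is well defined and either stops at $\bar x$ or generates a sequence that converges to $\bar x$, with
$$
\limsup_{k\to+\infty}\|x_k-\bar x\|^{1/N_k}\le\exp\left(-\frac{1}{n^2+n}\right).
$$
\end{theorem}
\begin{proof}
Take $r$ and $(\A,\Gamma,\lambda)$ from Lemma~\ref{lem:encl}, and let $i_*$ be the position of this triple in the list. Choose $\delta_0>0$ with
$$
\delta_0+4\sqrt{\Gamma\delta_0}<r,\qquad6\lambda^2\Gamma\sqrt{\Gamma\delta_0}\le1.
$$
By \eqref{eq:eb}, $\varphi_0\le\Gamma\delta_0$. Whenever the iterate moves, it moves by at most $\sqrt{\varphi_k}$ and the residual is at least halved. Since $\sum_{j\ge0}2^{-j/2}<4$, all the balls $B_{\sqrt{\varphi_k}}[x_k]$ lie in $B_r(\bar x)$. In particular, $V_k$ is nonsingular, so \eqref{eq:newton} and \eqref{eq:proj} can be satisfied, and \eqref{eq:eb} holds on every $D_k$.

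Suppose that Step~2 is entered with $i=i_*$. Then $\|x_k-\bar x\|\le\lambda\varphi_k=R$ and $6KR=6\lambda^2\Gamma\varphi_k\le\sqrt{\varphi_k}$. By Theorem~\ref{th:main}, the procedure is not interrupted and returns a point with residual at most $\Gamma\epsilon=\varphi_k/\ell$. Hence, $i$ never exceeds $i_*$, and fewer than $i_*$ steps fail. If the algorithm stops, it stops at $\bar x$, by \eqref{eq:eb}. Otherwise,
\begin{equation}\label{eq:half}
\ln(\varphi_0/\varphi_k)\ge(k-i_*)\ln2,
\end{equation}
so $x_k\to\bar x$ and $N_k\to+\infty$.

It remains to compare the cost of each iteration with its gain $g_k:=\ln(\varphi_k/\varphi_{k+1})$. Put $m:=n^2+n$. An iteration that skips Step~2 uses one evaluation, and $1\le m\ln2\le mg_k$. By \eqref{eq:N}, an iteration that enters Step~2 uses at most $A+m\ln\ell$ evaluations, where
$$
A:=2+m\max_{i\le i_*}\ln(18\lambda_i^2\Gamma_i^2).
$$
Unless it fails, its gain is at least $\ln\ell$. Fix $\gamma>0$. Each value of $\ell$ is used only once, so all but finitely many iterations cost at most $(m+\gamma)g_k$. Summing over the iterations before the $k$-th, and using $\ell\le k+2$ for the $k$-th, we obtain
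$$
N_k\le(m+\gamma)\ln(\varphi_0/\varphi_k)+m\ln(k+2)+O(1).
$$
By \eqref{eq:half}, $N_k\le(m+2\gamma)\ln(1/\varphi_k)$ for all large $k$. Thus $\|x_k-\bar x\|\le\lambda\varphi_k\le\lambda\exp(-N_k/(m+2\gamma))$. Letting $\gamma\to0$ completes the proof.
\end{proof}

\begin{remark}
The radius $\delta_0$ and the length of the initial phase depend on $f$, but the limiting factor does not. The Newton step contributes nothing to the proof. If it is omitted, the same theorem holds for a method that uses only values of $f$.
\end{remark}

\section{Special cases}\label{sec:special}
We now apply the preceding results to semismooth equations, to equations with a structured but unknown enclosure, and to fixed point problems. We then adapt the procedure to variational inequalities.

\subsection{Under semismoothness}
If $f$ is semismooth at $\bar x$, then, uniformly in $V\in\partial f(x)$,
\begin{equation}\label{eq:ss}
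\|f(x)-f(\bar x)-V(x-\bar x)\|=o(\|x-\bar x\|)\qquad\mbox{as } x\to\bar x.
\end{equation}
If $f$ is $\mu$-order semismooth, with $0<\mu\le1$, then the right-hand side is $O(\|x-\bar x\|^{1+\mu})$. The next theorem, which uses the standard estimate of \cite{MQ,OF}, shows that infeasible projections satisfying \eqref{eq:proj} preserve the fast rates.

\begin{theorem}\label{th:ss}
In the setting of Theorem~\ref{th:local}, suppose that $f$ is semismooth at $\bar x$, that $\eta_k\to0$ and $\theta_k\to0$, and that $\{x_k\}$ is infinite. Then Step~2 is entered finitely often and $\{x_k\}$ converges $Q$-superlinearly. If $f$ is $\mu$-order semismooth and $\eta_k+\theta_k=O(\varphi_k^\mu)$, then the $Q$-order is at least $1+\mu$.
\end{theorem}
\begin{proof}
We keep the notation of the previous proof and put $e_k:=\|x_k-\bar x\|$, so that $e_k\to0$. As $V_k\in\A$, it follows from \eqref{eq:newton} and \eqref{eq:ss} that
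$$
\|y_k-\bar x\|\le\lambda\big(\eta_k\Gamma e_k+\|f(x_k)-V_k(x_k-\bar x)\|\big)=o(e_k).
$$
Since $\dist(y_k,C)\le\|y_k-\bar x\|$, condition \eqref{eq:proj} gives
$$
\|z_k-\bar x\|\le(2+\beta)\|y_k-\bar x\|+\theta_ke_k=o(e_k).
$$
By \eqref{eq:eb}, for large $k$ we have $\|z_k-x_k\|\le2\lambda\varphi_k\le\sqrt{\varphi_k}$ and $\|f(z_k)\|\le\varphi_k/2$. Hence $x_{k+1}=z_k$. Under the additional hypotheses, both displayed bounds are $O(e_k^{1+\mu})$.
\end{proof}

\subsection{Under an interval or polyhedral condition}
Because $|\F|$ enters \eqref{eq:N} through its logarithm, knowing the form of the enclosure is enough for a polynomial bound with no initial phase. An \emph{interval matrix} is a set of matrices defined by entrywise lower and upper bounds.

\begin{theorem}\label{th:int}
Let $\Gamma$, $\lambda$, $c$, and $0<\epsilon\le R$ be given. Suppose that $f$ has a zero in $B_R[c]$ and is enclosed on $B_{24\sqrt n\kappa R}[c]$ by an unknown $(\Gamma,\lambda)$-regular set $\A$. If $\A$ is an interval matrix, then a point with $\|f(x)\|\le\Gamma\epsilon$ can be found with at most
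$$
1+4n^2\ln(4n\kappa+3)+2n\ln(72\sqrt n\,\kappa R/\epsilon)
$$
evaluations. If $\A$ is a polytope with at most $m$ vertices, where $m$ is given, then such a point can be found with at most
$$
1+(n+1)\big[mn^2\ln(4n\kappa+3)+n\ln(72\kappa R/\epsilon)\big]
$$
evaluations.
\end{theorem}
\begin{proof}
Put $h:=1/(2n\lambda)$ and $G:=h\mathbb Z\cap[-\Gamma-h,\Gamma+h]$, so that $|G|\le4n\kappa+3$. A matrix within distance $1/(2\lambda)$ of $\A$ has all its singular values in $[1/(2\lambda),2\Gamma]$.

In the first case, round the bounds of $\A$ outward to $G$. The resulting interval matrix contains $\A$ and lies within $nh=1/(2\lambda)$ of it. So it belongs to the family $\F$ of all $(2\Gamma,2\lambda)$-regular interval matrices with bounds in $G$, and $|\F|\le|G|^{2n^2}$. Apply Theorem~\ref{th:main} with $p=1$ and $K=4\sqrt n\,\kappa$.

In the second case, round the entries of each vertex to the nearest points of $G$, take the convex hull, and add the closed ball of radius $1/(4\lambda)$. This set contains $\A$ and lies within $1/(2\lambda)$ of it. Let $\F$ be the family of all $(2\Gamma,2\lambda)$-regular sets of this form, so that $|\F|\le|G|^{mn^2}$. Apply Theorem~\ref{th:main} with $p=n$ and $K=4\kappa$.

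In both cases some evaluated point is within $\epsilon$ of the zero, and \eqref{eq:eb} for $\A$ bounds the least residual by $\Gamma\epsilon$.
\end{proof}

\begin{remark}
The first case covers $f(x)=Ax-g(x)$ whenever $|g(x)-g(y)|\le B|x-y|$ componentwise and all matrices between $A-B$ and $A+B$ are nonsingular. Neither $A$ nor $B$ has to be known. The absolute value equations tested in \cite{OF} have this form with $B=I$.
\end{remark}

\subsection{Under a nonexpansiveness condition}
The feasible variant extends the polynomial bounds of \cite{CLY,HLSW} from $\ell_p$ norms on a cube to all norms and all compact convex sets.

\begin{theorem}\label{th:fix}
Let $\|\cdot\|_X$ be a given norm on $\R^n$, and let $C$ be a nonempty compact convex set of diameter at most $1$ in this norm. Let $T:C\to C$ be nonexpansive in this norm, and let $0<\eta<1$. Then a point $x\in C$ with $\|x-T(x)\|_X\le\eta$ can be found with at most $1+2(n^2+n)\ln(17n/\eta)$ evaluations of $T$.
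\end{theorem}
\begin{proof}
By John's ellipsoid theorem, after a linear change of variables we have $\|d\|_X\le\|d\|\le\sqrt n\|d\|_X$. Fix $c\in C$. The contraction $\tilde T:=(1-\eta/2)T+(\eta/2)c$ maps $C$ into itself and has a fixed point $\bar x$. Put $f(x):=x-\tilde T(x)$ and
$$
\A:=\{I-W:~\|Wd\|_X\le(1-\eta/2)\|d\|_X,~\forall~d\in\R^n\}.
$$
This set is $(2\sqrt n,2\sqrt n/\eta)$-regular. For $x\in C\setminus\{\bar x\}$, take a linear functional $u$ of dual norm $1/\|x-\bar x\|_X$ with $u(x-\bar x)=1$. Then $Wd:=u(d)(\tilde T(x)-\bar x)$ satisfies $I-W\in\A$ and $f(x)=(I-W)(x-\bar x)$. So $\A$ encloses $f$ on $C$.

Apply the feasible variant with $s=1$, $\F=\{\A\}$, $R=\sqrt n$, and $\epsilon=\eta/(4\sqrt n)$. Here $18KR/\epsilon=288n^2/\eta^2\le(17n/\eta)^2$. The returned point satisfies $\|f(x)\|_X\le\eta/2$, and $\|\tilde T(x)-T(x)\|_X\le\eta/2$.
\end{proof}

\subsection{Under strong regularity of a variational inequality}
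Feasible evaluations also suffice when the constraint is part of the regularity condition. Condition \eqref{eq:sr} below is a global form of the strong regularity used by Izmailov \cite{Izmailov} for nonsmooth generalized equations.

\begin{theorem}\label{th:vi}
Let $C$ be compact and convex, and let $\A$ be a given compact convex set of matrices of norm at most $\Gamma$ such that
\begin{equation}\label{eq:sr}
\|x-y\|\le\lambda\|V(x-y)+u'-u\|
\end{equation}
for all $V\in\A$, $x,y\in C$, $u'\in N_C(x)$, and $u\in N_C(y)$. Let $\bar x\in C$ satisfy $-f(\bar x)\in N_C(\bar x)$ and $\bar x-f(\bar x)\in B_R[c]$. Suppose that $f(x)-f(\bar x)\in\A(x-\bar x)$ for all $x\in C$. Then, for $0<\epsilon\le R$, there is a deterministic method that evaluates $f$ at no more than
$$
1+(n^2+n)\ln\big(3(1+\lambda+\lambda\Gamma)R/\epsilon\big)
$$
points of $C$, one of which is within $\epsilon$ of $\bar x$.
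\end{theorem}
\begin{proof}
Put $\delta:=\epsilon/(1+\lambda+\lambda\Gamma)$, and take a $\delta$-net of $B_R[c]$ with at most $(3R/\delta)^n$ points. Each point $z$ of the net gives a model $(y,u):=(P_C(z),z-P_C(z))$, with $u\in N_C(y)$. Call it compatible with $(x,w)$ if
$$
\dist(w+u,\A(x-y))<\|x-y\|/\lambda.
$$
This condition is open in $(x,w)$ and convex in $w$. Given a nonempty set $M$ of models, call $w$ heavy at $x$ if more than $\frac{n}{n+1}|M|$ of them are compatible with $(x,w)$.

Suppose that there is a heavy vector at every $x\in C$. A partition of unity gives a continuous $g$ such that each $g(x)$ is a convex combination of vectors heavy at $x$. By Carath\'eodory's theorem, $n+1$ of them suffice, and these have a common compatible model. So some model is compatible with $(x,g(x))$. Brouwer's theorem, applied to $x\mapsto P_C(x-g(x))$, gives a point with $u':=-g(x)\in N_C(x)$. There, compatibility contradicts \eqref{eq:sr}. Hence, some $x\in C$ has no heavy vector.

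We evaluate $f$ at such a point, delete the incompatible models, and repeat. As in Theorem~\ref{th:main}, no model remains after the stated number of evaluations. Now consider a net point within $\delta$ of $\bar x-f(\bar x)$. Since $P_C$ and $I-P_C$ are nonexpansive, its model satisfies $\|y-\bar x\|\le\delta$ and $\|u+f(\bar x)\|\le\delta$. If $\|x-\bar x\|>\epsilon$, then
$$
\dist(f(x)+u,\A(x-y))\le(1+\Gamma)\delta=(\epsilon-\delta)/\lambda<\|x-y\|/\lambda.
$$
Thus, this model can be deleted only at a point within $\epsilon$ of $\bar x$.
\end{proof}

\section{Methods with feasible iterates}\label{sec:feas}
Theorems~\ref{th:fix} and~\ref{th:vi} rely on hypotheses that link $f$ to $C$. We now show that regularity alone is not enough for feasible methods. A \emph{feasible method} generates points $x_0,x_1,\ldots$ in $C$, each a measurable function of a random seed and of the values $f(x_i)$ and sets $\partial f(x_i)$ at the earlier points. The method of \cite{OF} is an example.

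\begin{theorem}\label{th:lower}
Let $m:=\lfloor\exp((n-1)/4096)\rfloor\ge4$ and $L:=\lfloor m/4\rfloor$. Let $e$ be the last coordinate vector and $C:=\{x\in\R^n:\langle e,x\rangle\le0\}$. There is a $(4,43)$-regular set $\A$ with the following property. For every feasible method, there is a Lipschitz function $f:\R^n\to\R^n$, with $\partial f(x)\subset\A$ for all $x$ and with a unique zero $\bar x\in C$, such that with probability one
$$
\liminf_{t\to+\infty}\|x_t-\bar x\|^{1/t}\ge32^{-2/L}\ge1-\frac7L .
$$
For the same function, the infeasible iteration $x_{t+1}=x_t-f(x_t)$ satisfies $\|x_t-\bar x\|\le3(13/14)^{t-1}\|x_0-\bar x\|$.
\end{theorem}
\begin{proof}
We first construct $\A$. Put $\tau:=1/32$. There are unit vectors $v_1,\ldots,v_m$ orthogonal to $e$ with $|\langle v_i,v_j\rangle|\le\tau$ for $i\ne j$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail to have this property with probability at most $m(m-1)\exp(-(n-1)/2048)<1$. For distinct indices $i,j,l$, put
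$$
a_{ijl}:=v_i-\frac{v_j+v_l}{2}+\frac e4,
$$
and define the seminorm $\nu(d):=\max_{i,j,l}|\langle a_{ijl},d\rangle|$. We have $\|a_{ijl}\|\le3/2$ and $\langle a_{ijl},v_i\rangle\ge31/32$. Also, $-9/16\le\langle a_{ijl},v_h\rangle\le33/32$ for every index $h$. Consequently,
\begin{equation}\label{eq:nu}
\nu(d)\le\frac32\|d\|,\qquad\nu(v_h)\le\frac{33}{32},\qquad\nu\big(v_h-(1-\tau)e\big)\le\frac{13}{16}.
\end{equation}
Feasibility enters through the following fact:
\begin{equation}\label{eq:two}
\big|\{h:~\nu(x-v_h)\le15/16\}\big|\le2,\qquad\forall~x\in C.
\end{equation}
To see it, suppose that three indices $i,j,l$ belong to this set. Then $\langle a_{ijl},x\rangle\ge31/32-15/16>0$, and the same holds for $a_{jli}$ and $a_{lij}$. These three vectors add up to $3e/4$, so $x\notin C$.

Let $\A$ be the compact convex set of all matrices $I-W$ such that
$$
\nu(Wd)\le\frac{13}{14}\nu(d),\qquad\|Wd\|\le2\nu(d),\qquad\forall~d\in\R^n.
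$$
For such $W$ and $k\ge1$, we have $\|W^k\|\le3(13/14)^{k-1}$. By the Neumann series, $\A$ is $(4,43)$-regular.

Next, we construct the functions. Given indices $j_0,j_1,\ldots\in\{1,\ldots,m\}$, put
$$
c_k:=\sum_{l<k}\tau^lv_{j_l},\qquad\bar x:=\lim_{k\to+\infty}c_k\in C,\qquad U_k:=\Big\{x:~\nu(x-c_{k+1})\le\frac{15}{16}\tau^k\Big\}.
$$
By \eqref{eq:nu}, $\nu(x-c_{k+1})$ is at most $\frac{63}{32}\tau^{k+1}$ on $U_{k+1}$ and at most $\frac{33}{31}\tau^{k+1}$ at $\bar x$. Hence,
\begin{equation}\label{eq:nest}
U_{k+1}\cup\{\bar x\}\subset\{x:~\nu(x-c_{k+1})<\tau^k/16\}\subset U_k.
\end{equation}
Let $\psi$ equal $1$ on $[0,1/16]$, equal $0$ on $[15/16,+\infty)$, and be affine in between. Define
$$
T_k(x):=\psi\big(\tau^{-k}\nu(x-c_{k+1})\big)\,\tau^k\big(v_{j_k}-(1-\tau)e\big),\qquad T:=e+\sum_{k\ge0}T_k,
$$
and $f(x):=x-T(x)$. The series converges uniformly. As $\psi$ has Lipschitz constant $8/7$, each mapping $S=T_k$ satisfies
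\begin{equation}\label{eq:lip}
\nu(S(x)-S(x'))\le\frac{13}{14}\nu(x-x'),\qquad\|S(x)-S(x')\|\le2\nu(x-x').
\end{equation}
The mapping $T_k$ is locally constant outside the closed set on which $1/16\le\tau^{-k}\nu(x-c_{k+1})\le15/16$. By \eqref{eq:nest}, these sets are pairwise disjoint. So each partial sum satisfies \eqref{eq:lip} locally, and then globally by subdividing segments. Passing to the limit, $T$ satisfies \eqref{eq:lip}, and therefore $\partial f(x)\subset\A$ for all $x$. By \eqref{eq:nest}, all the factors $\psi$ equal $1$ at $\bar x$, so $T(\bar x)=\bar x$. The zero is unique by \eqref{eq:eb}, and the last assertion of the theorem follows from \eqref{eq:nu} and \eqref{eq:lip}.

Finally, choose $j_0,j_1,\ldots$ independently and uniformly, and run a feasible method on $f$. Let $t_k$ be the first index $t$ with $x_t\in U_k$, possibly $+\infty$. By \eqref{eq:nest}, $\{t_k\}$ is nondecreasing. Let $\mathcal G_k$ be the $\sigma$-algebra generated by the seed and $j_0,\ldots,j_{k-1}$. Outside the closed set $U_k$, the function $f$ agrees with $x\mapsto x-e-\sum_{l<k}T_l(x)$. Running the method on the latter function gives $\mathcal G_k$-measurable points $x_t'\in C$, and $x'_t=x_t$ for $t\le t_k$. In particular, $t_k$ is $\mathcal G_{k+1}$-measurable.

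For $k\ge1$, let $Z_k$ be the event that $t_{k-1}<+\infty$ and $t_k<t_{k-1}+L$. It requires one of the $L$ points $x'_t$ with $t_{k-1}\le t<t_{k-1}+L$ to lie in $U_k$. Since $\tau^{-k}(x'_t-c_k)\in C$, \eqref{eq:two} shows that each of them does so for at most two values of $j_k$. Thus,
$$
\mathbb P(Z_k\mid\mathcal G_k)\le2L/m\le1/2.
$$
By the strong law for bounded martingale differences, almost surely the indices $k$ for which $Z_k$ occurs have upper density at most $1/2$. Hence, $\liminf_kt_k/k\ge L/2$ almost surely.

Fix $0<\gamma<L/2$. For large $t$ and $k:=\lfloor t/\gamma\rfloor+1$, we have $t_k\ge\gamma k>t$, so $x_t\notin U_k$. By \eqref{eq:nu} and \eqref{eq:nest}, this implies $\|x_t-\bar x\|>\tau^k/2$. Letting $\gamma\to L/2$, we obtain $\liminf_t\|x_t-\bar x\|^{1/t}\ge\tau^{2/L}$ almost surely. By Fubini's theorem, for some fixed sequence $\{j_k\}$ this holds for almost every seed.
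\end{proof}

\begin{remark}
The proof is unaffected if the method is told finitely many of the indices $j_k$ in advance, which allows it to start arbitrarily close to $\bar x$. So Theorem~\ref{th:lower} concerns the same local rate as Theorem~\ref{th:local}. In the worst case, each further digit costs $O(n^2)$ evaluations if infeasible points are allowed, and exponentially many if they are not.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have shown that the hypothesis of Clarke's inverse function theorem is enough to solve a Lipschitz equation at a local linear rate that depends only on the dimension. Semismoothness is used only to make this rate superlinear, and infeasible inexact projections do not prevent that improvement. Without semismoothness, requiring feasible iterates can raise the cost per digit from polynomial to exponential in $n$.

Three questions remain open. The first is the exact number of evaluations per digit, which lies between the orders $n/\ln n$ and $n^2$. The second is whether a bound polynomial in $n$ and $\ln(\kappa/\eta)$ holds from the first iteration when nothing is known about the enclosure. Theorem~\ref{th:int} needs a structured enclosure, and Theorem~\ref{th:local} is asymptotic. The third is for which enclosures the centerpoints can be computed efficiently, since Algorithm~\ref{alg:cp} stores exponentially many models and is not a practical method in its present form.

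\end{document}
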